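# The Inspection Cascade: Sample Complexity and Checkpoint Design for Pass/Fail Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checkpoints on a production line or in a reasoning chain usually return only a verdict, and the fault they must catch is seldom known in advance. The critical horizon of Emadi (2026) gives a necessary condition on their spacing. We ask what is sufficient. The answer depends on the spectrum of the process and on several consecutive checkpoints at once. We prove four results. First, a Cascade Law: for totally positive processes with threshold gauges, we determine the sample complexity of every step under every schedule, up to a constant factor. With balanced pass/fail gauges, the hardest fault in a $d$-dimensional family decays like mode $d$ until the first checkpoint, like mode $\lfloor d/2\rfloor$ until the second, and so on. The law also holds with high probability for randomly perturbed processes. Second, a Data-Rate Bound for arbitrary gauges: on long homogeneous lines, no gauge design saves more than half of the checkpoints that balanced thresholds need. Third, the Value of Traceability: if readings cannot be linked to items, every mode must be paid for separately. Fourth, Optimal Inspection Design: minimax gaps follow a renewal sequence, and a backward greedy rule handles heterogeneous processes.

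## 1. Introduction

If a faulty stage turns marginal wafers into defective ones, can a station that rejects both notice? If a verifier reports only whether an argument is still on track, how often must it be called to reveal an error of unknown type? In both cases a checkpoint has fewer possible readings than the process has ways to go wrong.

Emadi (2026) models such a process as a Markov chain whose kernels contract $\chi^2$-divergence by a factor $\eta$. Testing a fault from an inspection $\ell$ stages downstream then takes at least order $\eta^{-\ell}$ samples. That paper designs schedules by keeping each segment within the resulting critical horizon. Its Per-Segment Feasibility lemma also presents this condition as sufficient, but the argument uses only the lower bound.

Sufficiency fails on that paper's own three-state reasoning kernel,

$$
K=\begin{pmatrix}0.7&0.2&0.1\\0.3&0.4&0.3\\0.1&0.2&0.7\end{pmatrix},\qquad\text{with eigenvalues }1,\ 0.6,\ 0.2. \tag{1}
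$$

Let a checkpoint every $\ell$ stages report whether the state is 1. A fault that shifts the state distribution in the direction $(0,1,-1)K^{-\ell}$ leaves the pass rate at the next checkpoint unchanged. Only later checkpoints can catch it. Using all of them together, we show that order $(0.2\times0.6)^{-2\ell}\approx69^\ell$ samples are necessary and sufficient for the worst fault. The contraction bound with $\eta=0.7$, the value used there, is $1.43^\ell$.

This paper finds the general law behind that product and the schedules it implies.

**Summary of contributions.**

- **Cascade Law** (Section 3). Sample complexity is a product of inverse squared singular values, one for each of the next few segments. Each gauge lowers the index of the singular value by an explicit rule.
- **Data-Rate Bound** (Section 4.1). For all positive kernels and all gauges, the number of bits read per item is bounded below by a logarithmically weighted sum of decay rates.
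- **Value of Traceability** (Section 4.2). Without linked readings, the unweighted sum of all decay rates is a lower bound. In a natural example, the number of checkpoints grows quadratically in the number of grades without linking and linearly with it.
- **Optimal Inspection Design** (Section 5). We find the minimax schedule, the leading constant in Emadi's $\Omega(H/\log H)$ inspection density for threshold gauges, and a greedy rule for heterogeneous processes.

### 1.1 Literature Review

Classical inspection allocation trades inspection cost against escaped defects (Lindsay and Bishop 1964). Emadi (2026) introduced the statistical objective studied here, along with uniform and greedy schedules based on one information distance per stage. Those lower bounds remain valid. Under our assumptions, the segment-by-segment view is accurate when a gauge has more than $d$ classes, provided attenuation is measured by mode $d$.

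The closest technical work concerns hidden Markov models with more states than outputs. Allman et al. (2009) and Huang et al. (2016) prove generic identifiability, the latter from windows of logarithmic length. Huang et al. leave open how the relevant singular value depends on the parameters. Sharan et al. (2017) and Bhaskara et al. (2019) prove polynomial conditioning for sparse, well-conditioned transitions with random or perturbed outputs. Sharan et al. also prove a lower bound for walks on dense graphs. We use the same backward recursion as these papers. Our setting is different: the state space is fixed, the outputs can be deterministic, and the transition between observations is exponentially ill conditioned. There we determine the individual singular values up to constants.

Total positivity is a standard hypothesis for partially observed processes with ordered states (Lovejoy 1987). Baranowski (2026) uses it to count the samples needed to reconstruct the state of a linear system under bounded errors. Our Lemma B.1 combines two classical ideas, the compound matrices of Gantmacher and Krein (2002) and the near-multiplicativity of norms of positive matrices (Furstenberg and Kesten 1960). The additional observation is that threshold readings preserve total positivity and act on singular values by repetition. Section 4 is in the spirit of the data-rate theorems of control (Nair and Evans 2004, Tatikonda and Mitter 2004), and Proposition 1 adapts their volume argument.

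### 1.2 Paper Organization

Section 2 sets up the model. Sections 3–5 state the results, and Section 6 evaluates them on two examples. All proofs are in the Electronic Companion.

## 2. Problem Formulation

### 2.1 Processes and Gauges

An item follows a Markov chain $Z_0,\dots,Z_H$ on grades $\{1,\dots,k\}$, with known initial law and known kernels $K_0,\dots,K_{H-1}$. Write $K_{t,u}=K_t\cdots K_{u-1}$, with $K_{t,t}=I$, and let $p_t$ be the law of $Z_t$. **Throughout, every kernel entry is at least $\kappa>0$.**

A schedule is a set $\mathcal T=\{t_1<\dots<t_m\}\subseteq\{1,\dots,H-1\}$. We put $t_0=0$ and $t_{m+1}=H$. Time $H$ is always inspected.

**Definition 1 (Gauge and Record).** The *gauge* at an inspection time $u$ is a stochastic $k\times q_u$ matrix $G_u$ with $q_u\ge2$ and no zero column. The reading is drawn from $G_u(Z_u,\cdot)$ with independent noise. A *deterministic* gauge partitions the grades into classes. It is a *threshold* gauge if the classes are consecutive intervals, numbered in order. It is *balanced* if the class sizes differ by at most one. An item's *record* is the list of all its readings.

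### 2.2 Faults of Unknown Shape

Fix $\epsilon\in(0,1/2)$ and $0<\Delta\le\kappa/\sqrt k$. Norms are Euclidean or spectral.

**Definition 2 (Fault and Sample Complexity).** A *fault* at step $t<H$ is a zero-sum row vector $v$ with $\|v\|=\Delta$. It replaces $K_t$ by the kernel $K_t+\mathbf 1vK_t$. A *fault family* is a subspace $\mathcal V$ of zero-sum vectors, of dimension $d\in\{1,\dots,k-1\}$. Its *sample complexity* $n_t(\mathcal V)$ is the least number of independent records for which some test satisfies

$$
\mathbb P_0(\text{reject})+\sup_{v\in\mathcal V,\ \|v\|=\Delta}\mathbb P_v(\text{accept})\le\epsilon .
$$

A fault thus shifts $p_t$ by $v$ just after any inspection at time $t$. As in Emadi (2026), only later inspections are affected. For $t\ge1$, the shift has $\chi^2$-divergence between $\Delta^2$ and $\Delta^2/\kappa$. The case $d=1$ is a fault of known shape, and $d=k-1$ allows every fault.

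Given a $d$-dimensional family $\mathcal V_t$ for each step, a design is *$n$-feasible* if $n_t(\mathcal V_t)\le n$ for all $t$. We write $\Gamma=\ln(n\Delta^2)$ and assume $\Gamma\ge0$.

Constants $C$, and those implicit in $\asymp$, $\gtrsim$ and $O(1)$, depend only on $k,\kappa,\epsilon$. They do not depend on $H$, the schedule or $\Delta$. Singular values are indexed from zero, $s_0\ge s_1\ge\cdots$, and padded with zeros.

### 2.3 The Record Matrix

Let $O_t(z,y)$ be the probability that the readings after time $t$ equal $y$, given $Z_t=z$. Order the columns lexicographically, earliest reading first. Thus $O_H=\mathbf 1$. Define

$$
S_t(y)=\sum_zO_t(z,y),\qquad N_t(z,y)=\frac{O_t(z,y)}{\sqrt{S_t(y)}},\qquad \sigma_j(t)=s_j(N_t).
$$

The matrix $N_tN_t^\top$ is symmetric and stochastic, so $\sigma_0(t)=1$.

**Lemma 1 (Testing and Singular Values).** *Let $\gamma=\min\{\|vN_t\|^2:v\in\mathcal V,\ \|v\|=\Delta\}$. Then $n_t(\mathcal V)\asymp1/\gamma$ and $\gamma\le\Delta^2\sigma_d(t)^2$. The lower bound holds even if the tester is told the minimizing fault.*

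For a reading $a$ at time $u$, put

$$
g_a=\sum_zG_u(z,a),\qquad D_a=g_a^{-1/2}\operatorname{diag}G_u(\cdot,a),\qquad B_u=[\,D_1N_u\ \cdots\ D_{q_u}N_u\,].
$$

At an uninspected time, define $B_u$ using the one-class gauge $G_u=\mathbf 1$.

**Lemma 2 (Backward Recursion).** *If $t<u$ and no inspection lies strictly between them, then $N_t=K_{t,u}B_u\Theta$, where $\Theta$ is diagonal with entries in $[k^{-1/2},\kappa^{-1}]$.*

## 3. The Cascade Law: Why the Next Checkpoint Is Not Enough

*Proofs appear in Appendix B.*

### 3.1 Ordered Grades

**Assumption 1 (Ordered Process).** Every minor of every $K_t$ of order at most $d+1$ is at least $\kappa$, and every gauge is a threshold gauge.

For $d=1$, this is a strict monotone likelihood ratio condition. For suitable $\kappa$, the kernel condition holds in all orders for a finite irreducible birth–death process run for a fixed positive time (Karlin and McGregor 1957). It also holds for both three-state kernels worked out by Emadi (2026), including (1).

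Call a matrix *TN* if its minors of order at most $d+1$ are nonnegative. A fault family is *regular* if it lies in the row space of a $(d+1)\times k$ TN matrix whose $d+1$ singular values lie in $[\kappa,1]$. For example, the faults that move probability among a given set of $d+1$ grades form a regular family. In particular, the family of all faults is regular.

**Definition 3 (Index Map).** For a deterministic gauge with class sizes $k_1,\dots,k_q$, write down $0,1,\dots,k_a-1$ for each class $a$. Sort these $k$ numbers as $\psi(0)\le\dots\le\psi(k-1)$.

Since $q\ge2$, we have $\psi(0)=0$ and $\psi(j)<j$ for $j\ge1$. A balanced gauge has $\psi(j)=\lfloor j/q\rfloor$. A pass/fail gauge that passes a single grade has $\psi(j)=j-1$ for $j\geq1$.

### 3.2 The Cascade Law

Fix a step $t$. Let $u_0=t$, and let $u_1<\dots<u_p=H$ be the inspection times after it. Define

$$
j_0=d,\qquad j_i=\psi_{u_i}(j_{i-1}).
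$$

**Theorem 1 (Cascade Law).** *Suppose Assumption 1 holds. If $j_p>0$, then $n_t(\mathcal V)=\infty$ for every $d$-dimensional family. If $j_p=0$, then every regular family satisfies*

$$
n_t(\mathcal V)\ \asymp\ \frac1{\Delta^2}\prod_{i:\ j_i>0}s_{j_i}\big(K_{u_i,u_{i+1}}\big)^{-2}. \tag{2}
$$

*The lower bound in (2) holds for every $d$-dimensional family.*

The law is easiest to understand by working backward. Suppose the later readings measure the means of $r$ functions of the state to a given accuracy. A pass/fail reading lets us measure those functions separately on the items that passed and the items that failed. This gives up to $2r$ functions at the same accuracy. Moving back through a segment then weakens the $j$th best-measured function by the $j$th singular value of that segment. Total positivity rules out cancellation in both operations.

With balanced pass/fail gauges, exactly $\lceil\log_2(d+1)\rceil$ checkpoints matter to a step. With fewer, some fault is invisible. All later checkpoints together improve the sample complexity by only a constant factor. A threshold enters the exponent through the number of grades on each side, and the pass rate plays no role.

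### 3.3 Processes Without an Order

Random perturbation can replace total positivity.

**Theorem 2 (Cascade Law for Perturbed Processes).** *Let the $K_t$ be independent, each with density at most $\rho$ relative to the uniform law on stochastic matrices, and with entries at least $\kappa$. Fix any schedule, any deterministic gauges, any step and any $d$-dimensional family. For $\alpha\in(0,1)$, with probability at least $1-\alpha$, the conclusions of Theorem 1 hold for this family, with both bounds in (2) valid up to a factor $(C\rho/\alpha)^C$.*

For example, $K_t$ may be uniform on a small ball around an arbitrary positive kernel. The singular values in (2) are those of the realized kernels.

## 4. Limits of Gauge Design

A designer could try to beat the cascade by fitting each gauge to the modes of the process. This section bounds the possible gain. It does not use Assumption 1, and gauges may be noisy and differ between stations. *Proofs appear in Appendix C.*

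### 4.1 The Data-Rate Bound

Define the *information distance of mode $j$* by

$$
W_j(t,u)=-2\ln s_j(K_{t,u}).
$$

**Theorem 3 (Data-Rate Bound).** *Every $n$-feasible design satisfies $W_d(t_i,t_{i+1})\le\Gamma+C$ for all $i$, and*

$$
\ln(d+1)+\sum_{i=1}^m\ln q_{t_i}\ \ge\ \frac1{\Gamma+C}\sum_{i=0}^m\sum_{j=1}^d\ln\Big(1+\frac1j\Big)\,W_j(t_i,t_{i+1}). \tag{3}
$$

The sum on the left is the capacity of the intermediate gauges. The weights on the right arise because a $q$-valued reading multiplies the number of well-measured functions by at most $q$. Over any range $r\le j<qr$, the weights sum to exactly $\ln q$.

### 4.2 The Value of Traceability

This multiplication requires joint readings of the same item. Call a design *untraced* if each station inspects its own $n$ independent items, as in destructive testing.

**Proposition 1 (Untraced Inspection).** *Suppose an untraced design has at most $q$ readings per intermediate gauge. If it distinguishes each fault at each step from the fault-free process with total error at most $\epsilon$, then*

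$$
(q-1)m+k-1\ \ge\ \frac{2}{\Gamma+C}\sum_{t=0}^{H-1}\ln\frac1{|\det K_t|}.
$$

An untraced design therefore pays for all $k-1$ decaying modes. With balanced pass/fail gauges, the cascade pays for $\lceil\log_2k\rceil$ of them.

## 5. Optimal Inspection Design

We now impose Assumption 1 and take the fault families to be regular. Unless stated otherwise, the intermediate gauges share an index map $\psi$. The terminal gauge has at least $d+1$ classes, which Theorem 1 shows is necessary for testing the last step. *Proofs appear in Appendix D.*

**Lemma 3 (Per-Stage Information Distances).** *There are numbers $0=w_{\tau,0}\le w_{\tau,1}\le\dots\le w_{\tau,d}\le C$ such that*

$$
W_j(t,u)=\sum_{\tau=t}^{u-1}w_{\tau,j}+O(1)\qquad(j\le d).
$$

*If $K_t\equiv K$, the leading eigenvalues of $K$ satisfy $1=\lambda_0>\dots>\lambda_d>0$, and we may take $w_{\tau,j}=\mu_j:=2\ln(1/\lambda_j)$.*

Let $\nu(t,\tau)=|\mathcal T\cap(t,\tau]|$, and let $\psi^i$ denote the $i$th iterate of $\psi$. The product in (2) has at most $d$ factors, so

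$$
\ln\big(n_t\Delta^2\big)=E_t(\mathcal T)+O(1),\qquad E_t(\mathcal T):=\sum_{\tau=t}^{H-1}w_{\tau,\,\psi^{\nu(t,\tau)}(d)}. \tag{4}
$$

### 5.1 Homogeneous Processes: Renewal Spacing

Let $K_t\equiv K$. Put $c_i=\mu_{\psi^i(d)}$ and $\Lambda=\sum_{i\ge0}c_i$. Define $x_0,x_1,\dots$ and their partial sums by

$$
\sum_{i=0}^ac_i\,x_{a-i}=1\quad(a\ge0),\qquad X_m=x_0+\dots+x_m. \tag{5}
$$

Then $(c_0x_a)$ is the renewal sequence of a lifetime that exceeds $i$ with probability $c_i/c_0$. Number the gaps from the end of the line, so that $\ell_a=t_{m+1-a}-t_{m-a}$.

**Theorem 4 (Minimax Placement).** *The $x_a$ are positive, and $m+1\le\Lambda X_m\le m+d$.*

1. *Every schedule with $m$ inspections has $\max_tn_t\gtrsim\Delta^{-2}e^{H/X_m}$.*
2. *Suppose the gaps $\ell_a=Hx_a/X_m$ are all at least one. Rounding the corresponding times down gives a schedule that attains this bound up to a constant.*
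3. *Fix $K$ and $m\ge1$, and suppose the intermediate gauge has at most $d$ classes. Then uniform spacing is worse by a factor exponential in $H$.*

Part 3 is an effect of the end of the line, and it matters most when checkpoints are few. When they are many, the quantity to control is $\Lambda$.

**Corollary 1 (Inspection Density).** *Fix $K$ and $2\le q\le k$, and let $\Gamma\to\infty$ and $H/\Gamma\to\infty$. With balanced $q$-class threshold gauges, the least number of inspections in an $n$-feasible design is $(1+o(1))\Lambda_qH/\Gamma$, where*

$$
\Lambda_q=\sum_{i\ge0}\mu_{\lfloor d/q^i\rfloor}=\sum_{r=1}^d(\mu_r-\mu_{r-1})\Big\lceil\log_q\frac{d+1}r\Big\rceil .
$$

*With arbitrary intermediate gauges having at most $q$ readings, it is at least $(1-o(1))\max\{\mu_d,I_q\}H/\Gamma$, where*

$$
I_q=\sum_{r=1}^d(\mu_r-\mu_{r-1})\log_q\frac{d+1}r .
$$

*Moreover, $I_q\le\Lambda_q\le I_q+\mu_d$. Balanced thresholds are therefore asymptotically within a factor of two of the best gauges.*

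The rates $\Lambda_q$ and $I_q$ differ only by a ceiling. For fixed $\Delta$ and $n=H^\beta$, balanced thresholds need $(1+o(1))\Lambda_qH/(\beta\ln H)$ inspections.

### 5.2 Heterogeneous Processes: Backward Greedy Placement

By (4), the permissible length of a segment depends on the segments after it. We therefore build the schedule from the end.

Fix a level $L\ge0$ and put $b_0=H$. Given $b_0>\dots>b_a>0$, let $b_{a+1}$ be the smallest $t\in\{0,\dots,b_a-1\}$ with $E_t(\{b_1,\dots,b_a\})\le L$. If there is none, put $b_{a+1}=b_a-1$. Stop on reaching zero, and inspect at the positive times chosen.

**Theorem 5 (Backward Greedy Placement).** *The greedy schedule has $\max_tE_t\le L+C$, and it uses no more inspections than any schedule with $\max_tE_t\le L$. Consequently, for a suitable level $L=\Gamma+O(1)$, it is $Cn$-feasible and uses no more inspections than any $n$-feasible schedule.*

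## 6. Numerical Illustration

The values below come from the formulas above. No simulation is involved.

**One checkpoint in a reasoning chain.** Take the kernel (1), all faults, one pass/fail threshold, and a terminal inspection that reveals the grade. Then $c_0=2\ln5$ and $c_1=2\ln(5/3)$. The minimax checkpoint is at about $0.406H$, where $\ln(n\Delta^2)\approx1.91H$. The midpoint gives about $2.12H$.

**Counting defective components.** An item has $d$ components that fail and recover independently in continuous time, all with the same rates. Its grade is the number that are defective. This is a birth–death process with $k=d+1$ and $\mu_j=j\mu_1$. The table gives the number of inspections needed to cover all faults, in units of $\mu_1H/\Gamma$.

| Inspection system | General $d$ | $d=15$ |
|---|---|---|
| Exact count of defects | $d$ | $15$ |
| Pass/fail at the middle grade | $\sum_i\lfloor d/2^i\rfloor<2d$ | $26$ |
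| Pass only if there are no defects | $d(d+1)/2$ | $120$ |
| Any pass/fail gauges | $\ge\log_2\big((d+1)^d/d!\big)$ | $\ge19.7$ |
| Any pass/fail gauges, untraced | $\ge d(d+1)/2$ | $\ge120$ |

With linked records, a well-placed one-bit gauge needs fewer than twice as many stations as an exact count. Moving the threshold to the edge, or giving up the links, multiplies the requirement by more than $d/4$.

## 7. Conclusion

**The core insight.** Coarse checkpoints detect a fault of unknown shape jointly. Each balanced pass/fail reading halves the index of the mode that governs further decay. On a homogeneous line, the rate that sets the inspection density is therefore $\mu_d+\mu_{\lfloor d/2\rfloor}+\dots+\mu_1$.

**Design implications.** Thresholds should split the grades evenly, readings should stay linked to items, and schedules should be built from the end of the line.

**Limitations and future directions.** The fault-free process is assumed known. The constants can be large when $k$ is large or $\kappa$ is small, so the results are most informative for long segments. Theorem 2 needs independent perturbations and does not cover a single generic kernel repeated at every stage. We have not determined whether the factor of two in Corollary 1 is best possible.

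---

# Electronic Companion

## Appendix A. Proofs for Section 2 (Record Matrix)

For $t<H$, we have $O_t=K_tO'$ with $O'$ nonnegative. Every entry in column $y$ of $O_t$ thus lies between $\kappa$ and $1$ times the sum of column $y$ of $O'$. Hence

$$
(\kappa/k)\,S_t(y)\le O_t(z,y)\le S_t(y). \tag{6}
$$

This also holds for $t=H$.

**Proof of Lemma 1.** The zero-sum space is invariant under $N_tN_t^\top$, whose eigenvalues there are $\sigma_1(t)^2\ge\dots\ge\sigma_{k-1}(t)^2$. The Courant–Fischer theorem gives $\gamma\le\Delta^2\sigma_d(t)^2$.

*Lower bound.* Split a record into the readings $x$ up to time $t$ and the readings $y$ after it. By Definition 2 and (6),

$$
P_v(x,y)-P_0(x,y)=P_0(x)\,(vO_t)(y),\qquad P_0(x,y)\ge(\kappa/k)P_0(x)S_t(y).
$$

So $\chi^2(P_v\|P_0)\le(k/\kappa)\|vN_t\|^2$. For $n$ records, $4d_{\rm TV}^2\le(1+\chi^2)^n-1$. Total error below $1/2$ requires $d_{\rm TV}>1/2$, and therefore $n\chi^2\ge\ln2$. Apply this to the minimizing fault.

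*Upper bound.* Assume $\gamma>0$. Take a thin singular value decomposition $N_t=U\Sigma V^\top$, where $V$ has at most $k$ columns, and set $T(y)=V(y,\cdot)/\sqrt{S_t(y)}$.

The law of $y$ is $(p_t+v)O_t\le2S_t$, so $\mathbb E\|T\|^2\le2k$ with or without a fault. Also, $\mathbb E_vT-\mathbb E_0T=vN_tV$ has norm $\|vN_t\|\ge\sqrt\gamma$.

Reject when the sample mean of $T$ is at distance at least $\sqrt\gamma/2$ from $\mathbb E_0T$. By Chebyshev's inequality, each error probability is at most $8k/(n\gamma)$. Thus $n_t\le\lceil16k/(\epsilon\gamma)\rceil$, which is at most $C/\gamma$ because $\gamma\le1$. ∎

**Proof of Lemma 2.** By the Markov property,

$$
O_t(z,(a,y))=\sum_{z'}K_{t,u}(z,z')\,G_u(z',a)\,O_u(z',y).
$$

This is the claimed factorization, with diagonal entries $\sqrt{g_aS_u(y)/S_t(a,y)}$ in $\Theta$. The column sums of $K_{t,u}$ lie in $[k\kappa,k]$. Summing over $z$ and using (6) gives $\kappa^2\le S_t(a,y)/(g_aS_u(y))\le k$. ∎

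## Appendix B. Proofs for Section 3 (Cascade Law)

Let $\wedge^rA$ be the matrix of $r\times r$ minors of $A$. We use the standard identities

$$
\wedge^r(AB)=(\wedge^rA)(\wedge^rB),\qquad\|\wedge^rA\|=s_0(A)\cdots s_{r-1}(A).
$$

A stochastic $k\times k$ matrix $K$ has $1\le\|K\|\le\sqrt k$. Hence

$$
\|\wedge^r(AKB)\|\le k^{r/2}\,\|\wedge^rA\|\,\|\wedge^rB\|. \tag{7}
$$

**Lemma B.1 (No Cancellation).** *If $A$ and $B$ are TN and $K$ is a kernel as in Assumption 1, then $s_j(AKB)\asymp s_j(A)s_j(B)$ for $j\le d$.*

**Proof.** If $s_j(A)s_j(B)=0$, both sides vanish by rank. Otherwise, for $1\le r\le j+1$, put $\xi=(\wedge^rA)\mathbf 1$ and $\zeta=\mathbf 1^\top(\wedge^rB)$. Entrywise, $\wedge^r(AKB)\ge\kappa\,\xi\zeta\ge0$.

Since $\wedge^rA$ is nonnegative, $\|\xi\|$ is at least its Frobenius norm, and so at least $\|\wedge^rA\|$. Likewise $\|\zeta\|\ge\|\wedge^rB\|$. The spectral norm is monotone on nonnegative matrices, so

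$$
\|\wedge^r(AKB)\|\ge\kappa\,\|\wedge^rA\|\,\|\wedge^rB\|. \tag{8}
$$

Divide the estimates (7) and (8) for $r=j+1$ by those for $r=j$, taking $\|\wedge^0\|=1$. ∎

**Proof of Theorem 1.** Throughout, $j\le d$.

*Step 1: All $N_u$ and $B_u$ are TN.* The matrix $N_H$ is a positive column. Suppose $N_u$ is TN, and let $J_a$ be the matrix that selects the rows in class $a$ at time $u$. The classes are consecutive intervals, so $B_u$ is block diagonal with the rectangular TN blocks $k_a^{-1/2}J_aN_u$.

A minor of $B_u$ vanishes unless it takes equally many rows and columns from each block. In that case it is a product of minors of the blocks. So $B_u$ is TN. By the Cauchy–Binet formula, so is $N_{u-1}=K_{u-1}B_u\Theta$.

*Step 2: Restriction.* For $u<H$ and a TN matrix $A$, Lemmas 2 and B.1 give

$$
s_j(AN_u)\asymp s_j(AK_uB_{u+1})\asymp s_j(A)\,s_j(B_{u+1}).
$$

Comparing with the case $A=I$ yields

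$$
s_j(AN_u)\asymp s_j(A)\,\sigma_j(u). \tag{9}
$$

*Step 3: A gauge repeats singular values.* The $k$ singular values of $B_u$ are $k_a^{-1/2}s_i(J_aN_u)$, over all classes $a$ and all $0\le i<k_a$. For $i\le d$, such a value is comparable to $\sigma_i(u)$. This follows from (9) if $u<H$, and from $N_H=\mathbf 1/\sqrt k$ if $u=H$.

A value with $i>d$ is preceded by $d+1$ values in its own block, so deleting it does not change the largest $d+1$ values. Sorting preserves termwise comparability. By Definition 3,

$$
s_j(B_u)\asymp\sigma_{\psi_u(j)}(u). \tag{10}
$$

*Step 4: A segment multiplies singular values.* Let $u$ be the first inspection time after $t$. Lemmas 2 and B.1 give

$$
\sigma_j(t)\asymp s_j(K_{t,u-1}K_{u-1}B_u)\asymp s_j(K_{t,u-1})\,s_j(B_u).
$$

Lemma B.1 with $B=I$ gives $s_j(K_{t,u-1})\asymp s_j(K_{t,u})$. Together with (10), this yields

$$
\sigma_j(t)\asymp s_j(K_{t,u})\,\sigma_{\psi_u(j)}(u). \tag{11}
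$$

*Step 5: Iteration.* Iterate (11) from $j=d$ until the index is zero or the time is $H$. The index falls at every inspection, so there are at most $d$ iterations. If $j_p>0$, then $\sigma_d(t)=0$, because $N_H$ has rank one. Otherwise the iteration ends at $\sigma_0=1$, and

$$
\sigma_d(t)\asymp\prod_{i:\ j_i>0}s_{j_i}(K_{u_i,u_{i+1}}).
$$

Lemma 1 now gives both lower bounds.

If $\mathcal V$ is regular with matrix $A$, write $v=xA$. Then $\|x\|\ge\|v\|$, and (9) gives

$$
\|vN_t\|\ge\|v\|\,s_d(AN_t)\gtrsim\|v\|\,\sigma_d(t).
$$

Lemma 1 gives the upper bound. ∎

For Theorem 2 we use the inequality of Brudnyi and Ganzburg (1973). If $\Omega\subset\mathbb R^D$ is a convex body, $F\subseteq\Omega$ has positive measure, and $f$ is a real polynomial of degree at most $r$, then

$$
\sup_\Omega|f|\le\big(4D\,|\Omega|/|F|\big)^r\sup_F|f|. \tag{12}
$$

**Lemma B.2 (No Cancellation at Random).** *Let $A$ and $B$ be fixed, where $A$ has a nonnegative leading right singular vector. Let $K$ be distributed as in Theorem 2, and let $\delta\in(0,1)$. With probability at least $1-C\rho\delta^{1/k}$, for all $j$,*

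$$
C^{-1}\delta\,s_j(A)s_j(B)\le s_j(AKB)\le C\delta^{-1}s_j(A)s_j(B).
$$

**Proof.** Fix $1\le r\le\min\{\operatorname{rank}A,\operatorname{rank}B\}$. Let the columns of $U$ be $r$ leading right singular vectors of $A$, the first of them nonnegative. Then $\|U^\top\mathbf 1\|\ge1$. Let the columns of $V$ be $r$ leading left singular vectors of $B$. Compressing $AKB$ to the corresponding singular subspaces gives

$$
\|\wedge^r(AKB)\|\ge|f(K)|\,\|\wedge^rA\|\,\|\wedge^rB\|,\qquad f(K)=\det(U^\top KV).
$$

We claim that $f$ is not identically zero on the affine space $\{K:K\mathbf 1=\mathbf 1\}$. Since $U^\top\mathbf 1\ne0$, there is an $r\times k$ matrix $M$ with $M\mathbf 1=U^\top\mathbf 1$ and $MV$ invertible, whether or not $\mathbf 1$ is in the range of $V$. The matrix $K=I+U(M-U^\top)$ then has $K\mathbf 1=\mathbf 1$ and $f(K)=\det(MV)\ne0$.

The stochastic matrices form a convex body $\Omega$ in this affine space. The pairs $(U,V)$ with orthonormal columns and $\|U^\top\mathbf 1\|\ge1$ form a compact set. So $\sup_\Omega|f|$ is bounded below by a positive constant depending only on $k$. By (12), $\mathbb P(|f(K)|\le\delta)\le C\rho\delta^{1/k}$.

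A union bound over $r$ gives (8) with $\delta$ in place of $\kappa$. Conclude as in Lemma B.1. ∎

**Proof of Theorem 2.** Repeat Steps 2–5 above with Lemma B.2 in place of Lemma B.1. Step 1 is no longer needed, and $B_u$ is still block diagonal after permuting its rows. In Step 5, take $A$ to have orthonormal rows consisting of $\mathbf 1^\top/\sqrt k$ and a basis of $\mathcal V$.

The lemma is used a number of times bounded in terms of $k$. In each use the middle factor is some $K_\tau$. The left factor is $I$, a selector $J_a$, a product of earlier kernels, or $A$. The right factor is $I$ or $B_{\tau+1}$. The pair of outer factors is independent of $K_\tau$, so we may condition on it.

Each left factor has a nonnegative leading right singular vector. For $A$ it is $\mathbf 1/\sqrt k$, and for the others it comes from the Perron–Frobenius theorem. Take $\delta=(\alpha/(C\rho))^k$ with $C$ large enough, and apply a union bound. ∎

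## Appendix C. Proofs for Section 4 (Limits of Gauge Design)

**Proof of Theorem 3.** Put $h_j(t)=-2\ln\sigma_j(t)$. By Lemma 1, feasibility implies

$$
0=h_0(t)\le\dots\le h_d(t)\le\Gamma':=\Gamma+C\qquad(t<H).
$$

Let $\omega_j=\ln(1+1/j)$ and $\Phi(t)=\sum_{j=1}^d\omega_jh_j(t)$. Then $\Phi(0)\le\Gamma'\ln(d+1)$.

*Step 1: One gauge.* Fix an inspection time $u$ and write $q=q_u$. Since $G_u(z,a)\le g_a$, we have $\sum_aD_a^2\preceq I$. Hence $\|[D_1R\ \cdots\ D_qR]\|\le\|R\|$ for every matrix $R$.

Write $N_u$ as a matrix of rank at most $r$ plus a remainder of norm $\sigma_r(u)$. Then $B_u$ is within $\sigma_r(u)$ of a matrix of rank at most $qr$. Therefore

$$
s_j(B_u)\le\sigma_{\lfloor j/q\rfloor}(u)\le1. \tag{13}
$$

*Step 2: One segment.* Let $t=t_i$ and $u=t_{i+1}$. Lemma 2 and (13) give $\sigma_d(t)\le Cs_d(K_{t,u})$, which proves the first claim.

Next apply submultiplicativity of $\|\wedge^{r+1}\cdot\|$ (Horn 1950) to Lemma 2. Using $\sigma_0(t)=1$, $s_0(K_{t,u})\le\sqrt k$ and (13), we get, for $u<H$ and $1\le r\le d$,

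$$
\sum_{j=1}^rh_j(t)\ge\sum_{j=1}^r\big(W_j(t,u)+h_{\lfloor j/q\rfloor}(u)\big)-C.
$$

The weights $\omega_j$ are positive and decreasing. A nonnegative combination of these inequalities therefore gives

$$
\Phi(t)\ge\sum_{j=1}^d\omega_jW_j(t,u)+\sum_{j=1}^d\omega_jh_{\lfloor j/q\rfloor}(u)-C. \tag{14}
$$

For $u=H$, the bound $s_j(B_H)\le1$ gives (14) without its second sum.

*Step 3: Telescoping.* For $u<H$, expand each $h_j(u)$ in increments. Since $\lfloor j/q\rfloor\ge r$ exactly when $j\ge qr$,

$$
\Phi(u)-\sum_{j=1}^d\omega_jh_{\lfloor j/q\rfloor}(u)=\sum_{r=1}^d\big(h_r(u)-h_{r-1}(u)\big)\sum_{j=r}^{\min\{qr-1,\,d\}}\omega_j\le\Gamma'\ln q .
$$

Substitute this in (14) and sum over the segments:

$$
\sum_{i=0}^m\sum_{j=1}^d\omega_jW_j(t_i,t_{i+1})\le\Gamma'\Big(\ln(d+1)+\sum_{i=1}^m\ln q_{t_i}\Big)+C(m+1).
$$

The bracket is at least $(m+1)\ln2$, so the last term can be absorbed into $\Gamma'$. ∎

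**Proof of Proposition 1.** Let $\tilde G_u=G_u\operatorname{diag}(g_a)^{-1/2}$. This matrix has norm one, because $\tilde G_u\tilde G_u^\top$ is symmetric and stochastic. On the zero-sum space, define the quadratic forms

$$
R_u(v)=\|v\tilde G_u\|^2,\qquad Q_t(v)=\sum_{u>t}R_u(vK_{t,u}),
$$

with $R_u=0$ at uninspected times. Since $vG_u\mathbf 1=0$, each intermediate $R_u$ has rank at most $q-1$.

Without a fault, reading $a$ has probability at least $\kappa g_a$. So a fault $v$ at step $t$ produces $\chi^2$-divergences at the stations that sum to at most $Q_t(v)/\kappa$. The stations are independent, so the argument of Lemma 1 gives $nQ_t(v)\ge\kappa\ln2$. Hence, for $t<H$, all eigenvalues of $Q_t$ are at least $e^{-\Gamma'}$, where $\Gamma'=\Gamma+C\geq0$.

We have $Q_{u-1}(v)=(Q_u+R_u)(vK_{u-1})$. The map $v\mapsto vK_{u-1}$ has determinant $\det K_{u-1}$ on the zero-sum space. At an intermediate inspection,

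$$
\det(Q_u+R_u)\le(1+e^{\Gamma'})^{q-1}\det Q_u .
$$

At the end, $Q_H=0$ and $\det R_H\le1$. Therefore

$$
e^{-(k-1)\Gamma'}\le\det Q_0\le(2e^{\Gamma'})^{(q-1)m}\prod_{t<H}(\det K_t)^2 .
$$

Taking logarithms proves the claim. ∎

## Appendix D. Proofs for Section 5 (Optimal Inspection Design)

**Proof of Lemma 3.** For $t<u$, two applications of Lemma B.1 with middle factor $K_t$ give

$$
s_j(K_{0,u})\asymp s_j(K_{0,t})s_j(K_{t+1,u})\asymp s_j(K_{0,t})s_j(K_{t,u}).
$$

So $W_j(t,u)=W_j(0,u)-W_j(0,t)+O(1)$.

For $1\le j\le d$, let $F_j(t)=W_j(0,t)-W_{j-1}(0,t)$. Since $W_j(t,u)\ge W_{j-1}(t,u)$, we have $F_j(u)\ge F_j(t)-C$ for $t<u$. The running maximum $\bar F_j$ of $F_j$ is thus within $C$ of $F_j$. Put

$$
w_{\tau,j}=\sum_{i=1}^j\big(\bar F_i(\tau+1)-\bar F_i(\tau)\big).
$$

These numbers are nonnegative and nondecreasing in $j$. They have the required sums because $W_0=O(1)$. They are bounded because $s_d(K_\tau)\asymp1$, by Lemma B.1 with $A=B=I$.

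In the homogeneous case, order the eigenvalues by modulus. For $r\le d+1$, the entries of $\wedge^rK$ lie in $[\kappa,1]$. By Perron's theorem, its eigenvalue $\lambda_0\cdots\lambda_{r-1}$ is positive and strictly dominant. This gives the stated ordering.

The coordinates of the Perron vector are within a factor $1/\kappa$ of one another, so $\|\wedge^rK^\ell\|\asymp(\lambda_0\cdots\lambda_{r-1})^\ell$. Dividing consecutive estimates gives $s_j(K^\ell)\asymp\lambda_j^\ell$. ∎

**Proof of Theorem 4.** The $c_i$ are nonincreasing, with $c_0>c_1$ and $c_i=0$ for $i\ge d$. Subtracting consecutive equations in (5) gives

$$
c_0x_a=\sum_{i=1}^a(c_{i-1}-c_i)\,x_{a-i}\qquad(a\ge1).
$$

So every $x_a$ is positive. For $a\ge d$, the term $x_a$ is a convex combination of earlier terms, so $\inf_ax_a>0$.

Summing (5) gives

$$
\sum_{i=0}^mc_iX_{m-i}=m+1. \tag{15}
$$

Hence $\Lambda X_m\ge m+1$. Applying (15) with $m+d-1$ in place of $m$ gives $\Lambda X_m\le m+d$.

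*Part 1.* Within gap $a$, the exponent $E_t$ is largest at the left endpoint, where it equals $e_a=\sum_{i=0}^ac_i\ell_{a-i}$. By (5),

$$
H=\sum_{b=0}^m\ell_b\sum_{i=0}^{m-b}c_ix_{m-b-i}=\sum_{a=0}^mx_{m-a}\,e_a\le X_m\max_ae_a .
$$

Now apply (4).

*Part 2.* The stated gaps give $e_a=H/X_m$ for every $a$. Rounding keeps the times distinct and changes each gap by less than one. It therefore changes each $e_a$ by at most $\Lambda=O(1)$.

*Part 3.* Uniform spacing has

$$
\max_ae_a=\frac H{m+1}\sum_{i=0}^mc_i+O(1).
$$

A gauge with at most $d$ classes has $\psi(d)>0$, so $c_1>0$. Since $X_{m-1}<X_m$, equation (15) gives $m+1<X_m\sum_{i=0}^mc_i$. The coefficient of $H$ is therefore strictly larger than $1/X_m$. ∎

**Proof of Corollary 1.** For balanced gauges, $\psi^i(d)=\lfloor d/q^i\rfloor$, so $\Lambda=\Lambda_q$. The number of $i\ge0$ with $\lfloor d/q^i\rfloor\ge r$ is $\lceil\log_q((d+1)/r)\rceil$. This gives the second formula for $\Lambda_q$, and hence $I_q\le\Lambda_q\le I_q+\mu_d$.

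By Theorem 4, feasibility requires $m+d\ge\Lambda_qH/(\Gamma+C)$. Conversely, take $m=\lceil\Lambda_qH/(\Gamma-C)\rceil$ with $C$ large enough. Then $H/X_m\le\Gamma-C$. The gaps $Hx_a/X_m$ tend to infinity uniformly in $a$, because $\inf_ax_a>0$. Part 2 of Theorem 4 gives an $n$-feasible schedule.

For arbitrary gauges, Lemma 3 gives $\sum_iW_j(t_i,t_{i+1})\ge H\mu_j-C(m+1)$. Summation by parts gives $\sum_j\mu_j\ln(1+1/j)=I_q\ln q$. The two claims of Theorem 3 then imply

$$
H\mu_d\le(\Gamma+C)(m+1),\qquad HI_q\le(\Gamma+C)\big(m+\log_q(d+1)\big).
$$

These are the stated lower bounds. ∎

**Proof of Theorem 5.** The exponent $E_t$ depends only on the inspections after $t$, and it does not increase when the counts $\nu(t,\tau)$ increase.

*Number of inspections.* Let $H=b_0'>\dots>b_{m+1}'=0$ describe a schedule $\mathcal T'$ with $\max_tE_t\le L$. Extend the greedy sequence by zeros. We show by induction that $b_a\le b_a'$.

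Suppose this holds up to index $a\le m$, and put $t=b_{a+1}'$. If $t\ge b_a$, then $b_{a+1}\le t$. Otherwise, $t<b_i\le b_i'$ for $1\le i\le a$. Every interval $(t,\tau]$ then contains at least as many of $b_1,\dots,b_a$ as of $b_1',\dots,b_a'$. Hence

$$
E_t(\{b_1,\dots,b_a\})\le E_t(\mathcal T')\le L,
$$

and again $b_{a+1}\le t$. It follows that $b_{m+1}=0$.

*Sample complexity.* Within each gap, $E_t$ is largest at the left endpoint $b_a$. If $b_a$ was chosen by the main rule, then $E_{b_a}\le L$.

Otherwise, let $a'<a$ be the last index chosen by the main rule. If there is none, take $a'=0$, with $E_H=0$. Every time in $(b_a,b_{a'}]$ is inspected. Since $\psi^d(d)=0$, at most $d$ stages before $b_{a'}$ contribute to $E_{b_a}$, and each contributes at most $C$. The remaining stages contribute at most $E_{b_{a'}}\le L$. So $\max_tE_t\le L+C$.

The last claim of the theorem follows from (4). ∎
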